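# Breaks or Nonlinearity? Two Persistence Thresholds for CoVaR Regressions with Gaussian Autoregressive Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An apparent break in a linear CoVaR regression may reflect a relationship that is stable but nonlinear. This paper determines when the two explanations can be separated. The Value-at-Risk and the CoVaR are Lipschitz functions of $k$ predictors that follow a Gaussian autoregression with diagonal coefficient matrix. Predictor $j$ has memory $n^{\kappa_j}$, where $1\ge\kappa_1\ge\dots\ge\kappa_k\ge0$. The errors have exponential tails, and densities that are bounded above and below near the quantiles. They may be heteroskedastic and endogenous. For one break in the linear coefficients at an unknown interior date, we find two minimax thresholds. Breaks can be detected at a polynomial rate if and only if $\sum_j\kappa_j<2$. Breaks of fixed size can be detected if $\Lambda=\sum_{j\le6}\kappa_j+\sum_{j>6}(\kappa_j-1/2)_+$ is below 4, and cannot if it is above 4. If the error means are a time-invariant function of the predictors, polynomial rates are available whenever $\Lambda<4$, and we obtain the exact exponent. The tests require no knowledge of the persistence.

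## 1 Motivation

Systemic risk is commonly forecast by regressing the CoVaR of Adrian and Brunnermeier (2016) on lagged state variables, many of which are highly persistent. Hoga (2024) develops self-normalized break tests for such regressions. They are valid for stationary and near-stationary predictors, and their local power against slope changes increases with persistence. Like the tests of Qu (2008), Georgiev et al. (2018) and Katsouris (2023), they take the regression to be linear.

Linearity matters a great deal when predictors are persistent. A variable such as the VIX occupies different ranges in different years. A fixed nonlinear function of it therefore has different linear approximations in different years. The forecaster needs to know which explanation applies. After a break, old data are misleading. Under a stable nonlinear relationship, old data may be the only guide to the next crisis.

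That instability and nonlinearity can be mistaken for each other is well known (Koop and Potter, 2001; Carrasco, 2002). Stability tests that allow an unknown regression function include those of Su and White (2010), Vogt (2015) and Mohr and Neumeyer (2019). They concern conditional means and weakly dependent regressors. Wang and Phillips (2012) test functional form with one nearly integrated regressor, by pairing dates at which it takes similar values. We also use such pairs. None of these papers says how much persistence a break test can tolerate once linearity is dropped.

We answer this question for Gaussian diagonal autoregressive predictors, Lipschitz regression functions, and light-tailed errors with regular densities near the quantiles. Each predictor has its own persistence exponent $\kappa_j\in[0,1]$. There are three findings.

First, fixed-size breaks are detectable if the index $\Lambda$ is below 4 and undetectable if it is above 4. For $k$ predictors with a common exponent, the critical value is
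$$\kappa=\max\{4/k,\ 1/2+1/k\}.$$
The first branch reflects the critical dimension four for intersections of random walks (Erdős and Taylor, 1960; Lawler, 1991). The second branch takes over at seven predictors. There, breaks can be detected although the predictors essentially never revisit their pre-break values.

Second, there is another threshold at $\sum_j\kappa_j=2$. From this point on, no polynomial detection rate is possible. This threshold arises because the null hypothesis restricts only quantiles of the errors.

Third, if the error means are also stable, the minimax detection rate for $\Lambda<4$ is $n^{-\gamma/2+o(1)}$, with $\gamma$ given in (4) below. The exponent never increases with persistence. So the gain from persistence in the linear model can turn into a loss when the linear form is not known to be correct.

The main technical tool is a self-normalized inequality for sums over matched pairs of dates. It is uniform in the autoregressive roots and allows endogeneity. It shows that the error from imperfect matching averages out like noise, so that very coarse matches can be used.

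Section 2 introduces the model and the tests. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminaries

### 2.1 CoVaR Regressions of Unknown Form

We observe predictors $x_0,\dots,x_n\in\mathbb R^k$ and losses $(Y_t,Z_t)$, $t=1,\dots,n$, adapted to a filtration $(\mathcal F_t)$. Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on $\mathcal F_t$. For fixed levels $\alpha,\beta\in(0,1)$, the model is
$$
\begin{aligned}
Y_t&=q_t(x_{t-1})+\epsilon_t, & q_t(x)&=(1,x')\boldsymbol\alpha_t+g(x), & \mathbb P_{t-1}\{\epsilon_t\le0\}&=\alpha,\\
Z_t&=c_t(x_{t-1})+\delta_t, & c_t(x)&=(1,x')\boldsymbol\beta_t+h(x), & \mathbb P_{t-1}\{\delta_t\le0\mid\epsilon_t>0\}&=\beta.
\end{aligned}\tag{1}
$$
Thus $q_t(x_{t-1})$ is the Value-at-Risk (VaR) of $Y_t$, and $c_t(x_{t-1})$ is the CoVaR of $Z_t$. The functions $g$ and $h$ are unknown. The regression of Hoga (2024) has $g=h=0$. We put $f_t=(q_t,c_t)'$.

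### 2.2 Instabilities and Their Size

Under $\mathcal H_0$, the coefficients $(\boldsymbol\alpha_t,\boldsymbol\beta_t)$ are constant. Under $\mathcal H_1$, they change once, after an unknown date $\tau\in[\iota n,(1-\iota)n]$, where $\iota\in(0,1/2)$ is fixed. The change $d=f_n-f_1$ is then affine. Its *size* is the root mean squared change in the forecasts,
$$|d|_n=\big(\mathbb E\|d(x_n)\|^2\big)^{1/2}.$$
In these units, the local alternatives of Hoga (2024) have size of order $n^{-1/2}$ at every degree of persistence that he considers.

Fix a class of models and, for each $n$, a law for the predictors.

- A test *detects* breaks of size $\Delta_n$ if its rejection probability tends to zero uniformly under $\mathcal H_0$, and to one uniformly over alternatives with $|d|_n\ge\Delta_n$.
- Breaks of size $\Delta_n$ are *undetectable* if every sequence of tests $\phi_n$ satisfies
$$\inf_{\mathcal H_1:\,|d|_n=\Delta_n}\mathbb E\phi_n\le\sup_{\mathcal H_0}\mathbb E\phi_n+o(1).$$
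Here the tests may use the true law of the predictors.

### 2.3 Three Change Point Tests

The *empirical pair* of a sample of losses consists of the empirical $\alpha$-quantile $\hat q$ of the $Y$'s and the empirical $\beta$-quantile of those $Z$'s for which $Y\ge\hat q$. *Cells of side $r$* are the cubes $r(z+[0,1)^k)$, $z\in\mathbb Z^k$. *Rectangles* are products of half-open intervals with endpoints in $n^{-1}\mathbb Z$.

**The local test.** Take a split date $\tau$, a dyadic $r\in[1/n,(\log n)^{-2}]$ and a cell $C$ of side $r$. Among the dates with $x_{t-1}\in C$, let $a_C$ count those with $t\le\tau$ and $b_C$ those with $t>\tau$. The test rejects if, for some $(\tau,r,C)$ with $a_C\wedge b_C\ge(\log n)^4$, the empirical pairs of the two groups differ in norm by more than
$$(\log n)^2\{r+(a_C\wedge b_C)^{-1/2}\}.\tag{2}$$

The other two tests pool over cells. Take a split date $\tau$, an integer $m\le n$ and a rectangle $Q$. Let $A$ and $B$ contain the multiples of $m$ in $[1,\tau-m]$ and in $(\tau,n-m]$, respectively. Write $x\sim y$ if $x$ and $y$ lie in the same cell of side $\sqrt m$. For these tests, $a_C$ and $b_C$ count the dates in $A$ and $B$ with $x_t\in C$. Given weights $w_t\in\{0,1\}$ and readings $V_t\in\mathbb R^2$, put $J_t=w_t1\{x_t\in Q\}$ and
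$$
T=\sum_{s\in A,\,t\in B}1\{x_s\sim x_t\}J_sJ_t(V_t-V_s),\qquad
W=\sum_{s\in A,\,t\in B}1\{x_s\sim x_t\}J_sJ_t .
$$
The normalizer is $\mathcal N=\sum_Ca_Cb_C(a_C+b_C)$. We reject if, for some $(\tau,m,Q)$,
$$\|T\|>\varpi_nW+(\log n)^4\sqrt{m\mathcal N}.\tag{3}$$

**The raw test** uses $w_t=1$, $V_t=(Y_{t+1},Z_{t+1})'$ and $\varpi_n=0$.

**The return test** uses $p=\lceil\sqrt{\log n}\rceil$, $M=\lceil(\log n)^3\rceil$, $\varpi_n=(\log n)^{-1/6}$ and only $m\ge pM$. Its weight is
$$w_t=1\big\{\|x_{t+iM}-x_t\|\le1/\log n\ \text{ for } i=1,\dots,p\big\}.$$
Its reading is the empirical pair of $(Y_{t+iM+1},Z_{t+iM+1})$, $i=0,\dots,p-1$. The long spacing $M$ removes the bias caused by selecting on future values of endogenous predictors.

## 3 Main Results

### 3.1 Assumptions on the Predictors and Errors

Throughout, $L$ is a fixed constant, which the tests do not use. We take it larger than a number depending only on $\alpha$ and $\beta$, so that the examples in Appendices F and G belong to the model. All parameters and functions may depend on $n$, but $k$, $\alpha$, $\beta$, $\iota$ and $L$ may not.

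**Assumption 1 (Predictors).** $x_t=\mu+\xi_t$, where $\xi_t=R\xi_{t-1}+u_t$, $\xi_0=0$ and $R=\operatorname{diag}(\rho_1,\dots,\rho_k)$ with $\rho_j\in[0,1]$. The innovation $u_t\sim N(0,\Sigma)$ is independent of $\mathcal F_{t-1}$, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$.

**Assumption 2 (Regression functions).** All $q_t$ and $c_t$ are $L$-Lipschitz.

**Assumption 3 (Errors).** Almost surely, $\mathbb E_{t-1}\exp\{(|\epsilon_t|+|\delta_t|)/L\}\le L$. On $[-1/L,1/L]$, the functions $\mathbb P_{t-1}\{\epsilon_t\le\cdot\}$ and $\mathbb P_{t-1}\{\delta_t\le\cdot\mid\epsilon_t>0\}$ have derivatives in $[1/L,L]$.

The conditional error law may otherwise vary freely with time and with the past. Its dependence on $u_t$ is unrestricted. The next condition is imposed only where stated.

**Assumption 4 (Stable error means).** $\mathbb E_{t-1}(\epsilon_t,\delta_t)'=e(x_{t-1})$ for a measurable function $e$ that does not depend on $t$.

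The *memory* of predictor $j$ is $H_j=n\wedge(1-\rho_j)^{-1}$. For the power results we suppose that
$$H_j=n^{\kappa_j+o(1)},\qquad 1\ge\kappa_1\ge\dots\ge\kappa_k\ge0.\tag{P}$$
Stationary predictors have $\kappa_j=0$. Near-stationary predictors with $1-\rho_j\asymp n^{-\kappa_j}$ have $\kappa_j\in(0,1)$. Unit roots and roots $1-c/n$ have $\kappa_j=1$. Define
$$\bar\kappa=\sum_{j}\kappa_j,\qquad \Lambda=\sum_{j\le6}\kappa_j+\sum_{j>6}\big(\kappa_j-\tfrac12\big)_+,$$
with $\kappa_j=0$ for $j>k$, and
$$\gamma=\max_{0\le\theta\le1}\min\Big\{1-2\theta,\ 2-3\theta-\tfrac12\sum_j(\kappa_j-\theta)_+\Big\}.\tag{4}$$
Appendix A shows that $\gamma$ has the same sign as $4-\Lambda$.

### 3.2 Validity of the Change Point Tests

**Theorem 1.** *Under $\mathcal H_0$ and Assumptions 1–3, the rejection probabilities of the local test and the return test tend to zero. The convergence is uniform over all such models, and in particular over $(\rho_1,\dots,\rho_k)\in[0,1]^k$. If Assumption 4 is added, the same holds for the raw test.*

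**Proof:** See Appendix D.

### 3.3 Power Analysis

Our main result describes three ranges of persistence.

**Theorem 2.** *Consider the models (1) that satisfy Assumptions 1–3, with predictors obeying (P). Let $\eta>0$ be arbitrary.*

1. *If $\bar\kappa<2$, the local test detects breaks of size $n^{-(2-\bar\kappa)/(2k+4)+\eta}$.*
2. *If $\bar\kappa\ge2$, breaks of size $n^{-\eta}$ are undetectable. However, as long as $\Lambda<4$, the return test detects breaks of size $(\log n)^{-1/7}$.*
3. *If $\Lambda>4$, breaks of any fixed size $\Delta>0$ are undetectable.*

**Proof:** Appendix E proves the detection claims. Appendix F proves part 3, and Appendix G proves the negative claim in part 2.

With stable error means, the threshold at $\bar\kappa=2$ no longer rules out polynomial rates.

**Theorem 3.** *Consider the models (1) that satisfy Assumptions 1–4, with predictors obeying (P). Let $\eta>0$ be arbitrary.*

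1. *If $\Lambda<4$, then $\gamma>0$ and the raw test detects breaks of size $n^{-\gamma/2+\eta}$.*
2. *If $\Lambda\le4$, breaks of size $n^{-\gamma/2-\eta}$ are undetectable.*
3. *If $\Lambda>4$, breaks of any fixed size $\Delta>0$ are undetectable.*

**Proof:** See Appendices E and F.

Hoga (2024) works mainly with a common persistence exponent. In that case the formulas simplify.

**Corollary 1.** *Let $\kappa_1=\dots=\kappa_k=\kappa$ and $\kappa^*=\max\{4/k,\,1/2+1/k\}$. Under the conditions of Theorem 2, fixed-size breaks are detectable if $\kappa<\kappa^*$ and undetectable if $\kappa>\kappa^*$. Under the conditions of Theorem 3, the minimax detection rate for $\kappa<\kappa^*$ is $n^{-\gamma/2+o(1)}$, where*
$$
\gamma=\begin{cases}1,&k\kappa\le2,\\ 2-k\kappa/2,&k\kappa>2,\ k\le6,\\ (k+2-2k\kappa)/(k-2),&k\kappa>2,\ k\ge7.\end{cases}
$$

**Proof:** The sign of $4-\Lambda$ is that of $\kappa^*-\kappa$. The maximum in (4) is attained at $\theta=0$ in the first two cases and at $\theta=(k\kappa-2)/(k-2)$ in the third. ∎

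**Remark 1 (Why six predictors?).** The following heuristic explains (4). Match predictors to within a distance $r$. The path needs about $r^2$ periods to cross a cell, so there are $(n/r^2)^2$ pairs of dates. Each pair matches with probability proportional to $r^k$. The nonlinearity adds noise of variance $r^2$ to each match. The information is therefore proportional to $r^{k-6}$, until most dates have found a match. Fine matching is best for $k<6$ and coarse matching for $k>6$.

For example, twelve predictors with $\kappa=1/2$ have $\bar\kappa=6$. By (A.2) and (A.3), the expected number of pre- and post-break pairs within a fixed distance of each other stays bounded. Yet $\Lambda=3$, and the rate in Theorem 3 is $n^{-1/10+o(1)}$.

**Remark 2 (Strength of the negative results).** The negative claims of Theorem 3, and part 3 of Theorem 2, use only i.i.d. Gaussian errors that are independent of the predictors. The break is in the CoVaR intercept. Any fixed number of derivatives of $h$, starting with the first, can be made uniformly as small as desired. Part 2 of Theorem 2 uses smooth error densities that converge, together with their derivatives, to a fixed density. So the negative results rest on neither endogeneity nor roughness.

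## 4 Conclusion

For Gaussian diagonal autoregressive predictors, Lipschitz regression functions and errors satisfying Assumption 3, two numbers govern whether a break can be told apart from nonlinearity. Polynomial detection rates end at $\bar\kappa=2$, and detection of fixed-size breaks ends at $\Lambda=4$. Beyond the second threshold, uniform power against such breaks requires further restrictions on the functional form.

The results have limits. Assumption 1 covers unit roots and mixed persistence, but its innovations and coefficient matrices are more special than those of Hoga (2024). We do not treat fixed-size breaks at $\Lambda=4$, and we do not claim that the detection rates in Theorem 2 are the best possible. Finally, the tests have diverging critical values and serve to show what is attainable. We offer no finite-sample calibration.

# Appendix

## Notation

The letter $K$ denotes constants that may change between occurrences. They depend only on $k,L,\alpha,\beta,\iota$, on the $\kappa_j$ when (P) is imposed, and on quantities declared fixed. A subscript marks further dependence. For matrices, $\le$ and $\asymp$ refer to the Loewner order. The sample size is always taken large. All bounds are uniform over the models considered. "With high probability" means with probability tending to one.

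## A Properties of the Predictors

Given $\mathcal F_t$, we have $\xi_{t+l}\sim N(R^l\xi_t,\Sigma_l)$, where $\Sigma_l=\sum_{i<l}R^i\Sigma R^i\asymp\sum_{i<l}R^{2i}$. Hence, for $1\le l\le n$,
$$\Sigma_l\asymp\operatorname{diag}(l\wedge H_j),\qquad 1-\rho_j^l\le1\wedge(l/H_j).\tag{A.1}$$
For an integer $m\le n$ and real $l\ge1$, put
$$S=\frac nm,\qquad \pi_m(l)=\prod_j\Big(\frac{m\wedge H_j}{lm\wedge H_j}\Big)^{1/2},\qquad\pi_m=\pi_m(S).$$
Bounding the joint density of the coordinates with $H_j>m$ gives, for $\lambda\ge1$ and $\mathcal F_t$-measurable $y$,
$$\mathbb P_t\{\|x_{t+lm}-y\|\le\lambda\sqrt m\}\le K\lambda^k\pi_m(l).\tag{A.2}$$
The function $\log\pi_m(l)$ is convex in $\log l$ and vanishes at $l=1$. Therefore, for $a\in\{1,2\}$, $1\le l\le l'$ and $l'>1$,
$$l^a\pi_m(l)\le\{l'^a\pi_m(l')\}^{\log l/\log l'}.\tag{A.3}$$
Since $\pi_m(l)=\pi_m$ for $l\ge S$, it follows that
$$\sum_{l\le2S}l^{a-1}\pi_m(l)\le K(1+S^a\pi_m)\log n.\tag{A.4}$$

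Define $N(m)=\min\{S,S^2\pi_m\}/m$. Under (P) and for $m=n^\theta$, the quantity $\log N(m)/\log n$ equals the minimum in (4) up to a uniform $o(1)$. Thus
$$\max_{m\le n}N(m)=n^{\gamma+o(1)}.\tag{A.5}$$
The second entry of that minimum is $2-\Psi(\theta)/2$, where $\Psi(\theta)=6\theta+\sum_j(\kappa_j-\theta)_+$. This function is convex, with right derivative $6-\#\{j:\kappa_j>\theta\}$. Its minimum over $[0,1/2]$ is attained at $\kappa_7\wedge\frac12$ and equals $\Lambda$. The first entry, $1-2\theta$, changes sign at $1/2$. By continuity, $\gamma$ has the sign of $4-\Lambda$. Taking $\theta=1$ shows that $\gamma\ge-1$.

Let $Q_0$ be the smallest rectangle containing $\{x:|x_j-\mu_j|\le K_0\sqrt{H_j\log n}\text{ for all }j\}$. For $K_0$ large, the event
$$G=\big\{x_t\in Q_0\text{ and }|\epsilon_t|+|\delta_t|\le(\log n)^2\text{ for all }t\le n\big\}$$
holds with high probability, by a union bound.

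## B Self-Normalized Bounds for Matched Sums

Fix $m$. The *reference chain* is the autoregression of Assumption 1 with roots $\tilde\rho_j=\rho_j\wedge(1-n^{-4})$. Tildes refer to this chain. Its stationary law is $\nu=N(\mu,\Omega)$, where $\Omega\asymp\operatorname{diag}(\tilde H_j)$ and $\tilde H_j=(1-\tilde\rho_j)^{-1}\in[H_j,n^4]$. Let $P$ be its $m$-step transition operator. Let $\Pi$ be conditional expectation under $\nu$, given the cell of side $\sqrt m$. Norms of functions are in $L^2(\nu)$.

The next lemma follows the operator approach to additive functionals of Kipnis and Varadhan (1986) and Lezaud (1998).

**Lemma 1.** *Let $\Pi F=0$ and $|F|\le\bar F$, where $\bar F$ is bounded and constant on cells. If $X_1,\dots,X_I$ is a stationary chain with transition operator $P$, then*
$$\mathbb E\exp\Big\{\sum_iF(X_i)-K\sum_i\bar F(X_i)^2\Big\}\le1 .$$

**Proof:** We first show that, for all $\phi\in L^2(\nu)$,
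$$\|\phi-\Pi\phi\|^2\le K_1(\|\phi\|^2-\|P\phi\|^2).\tag{B.1}$$
We use the inequality of Brascamp and Lieb (1976, Theorem 4.1) in the following form. Under a normal law with covariance $\Gamma$, conditioned on a convex set, smooth functions satisfy $\operatorname{Var}\psi\le\mathbb E[\nabla\psi'\Gamma\nabla\psi]$.

On a cell with center $z$, the factor $\exp\{-\|x-z\|^2/(2m)\}$ lies in $[e^{-k/8},1]$. Multiplying $\nu$ by this factor gives a normal law with covariance $(\Omega^{-1}+I_k/m)^{-1}\le K\tilde\Sigma_m$. Apply the inequality on each cell, remove the factor and sum. This yields
$$\|\psi-\Pi\psi\|^2\le K\int\nabla\psi'\,\tilde\Sigma_m\nabla\psi\,d\nu.\tag{B.2}$$

In the coordinates $\Omega^{-1/2}(x-\mu)$, the operator $P$ belongs to an autoregression with matrix $D=\Omega^{-1/2}\tilde R^m\Omega^{1/2}$ and standard normal stationary law. So $P^*P$ belongs to the one with matrix $DD'$, and $I_k-DD'=\Omega^{-1/2}\tilde\Sigma_m\Omega^{-1/2}$.

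Rotate so that $DD'=\operatorname{diag}(\lambda_j)$, with $0\le\lambda_j<1$. The Hermite polynomial with multi-index $a$ is then an eigenfunction of $P^*P$, with eigenvalue $\lambda^a=\prod_j\lambda_j^{a_j}$. Let $\phi_a$ be the coefficients of $\phi$ in the orthonormal Hermite basis, and put $\psi=P^*P\phi$. The integral in (B.2) equals
$$\sum_a\phi_a^2\lambda^{2a}\sum_ja_j(1-\lambda_j)\le\sum_a\phi_a^2\lambda^{2a}\log(1/\lambda^a)\le\sum_a\phi_a^2(1-\lambda^a)=\|\phi\|^2-\|P\phi\|^2 .$$
The same bound holds for $\|\phi-\psi\|^2=\sum_a\phi_a^2(1-\lambda^a)^2$. Since $\|\phi-\Pi\phi\|\le\|\phi-\psi\|+\|\psi-\Pi\psi\|$, we obtain (B.1).

Because $\Pi F=0$,
$$2\int F\phi^2d\nu=2\int F(\phi-\Pi\phi)(\phi+\Pi\phi)\,d\nu\le4\|\phi-\Pi\phi\|\,\|\bar F\phi\|\le K_1^{-1}\|\phi-\Pi\phi\|^2+4K_1\|\bar F\phi\|^2 .$$
With $U=F-2K_1\bar F^2$, this and (B.1) give
$$\|P\phi\|^2\le\int(1-2U)\phi^2d\nu\le\|e^{-U}\phi\|^2 .$$
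So $Pe^U$ is a contraction, and $\mathbb E\exp\sum_iU(X_i)=\langle1,(Pe^U)^I1\rangle\le1$. ∎

Now fix $\tau$ as well, and write
$$\mathcal B(U,U')=\sum_{s\in A,\,t\in B}1\{x_s\sim x_t\}U_sU'_t .$$
A function $\omega$ in either argument stands for the sequence $\omega(x_t)$. Call a random variable $X$ *controlled* if
$$\mathbb P\big(G\cap\{|X|>y\sqrt{\mathcal N}\}\big)\le n^Ke^{-y^2/K}\quad\text{for all }y>0.$$
Sums of boundedly many controlled variables, with bounded coefficients, are controlled.

**Proposition 1.** *Let $U_t$ and $U'_t$ be $\mathcal F_{t+m}$-measurable and bounded by one in absolute value. Let $\omega:\mathbb R^k\to[0,1]$ and $f:\mathbb R^k\to[-1,1]$ be nonrandom and measurable. Under Assumption 1, the following are controlled:*

*(a) $\mathcal B(U,U')$, if $\mathbb E_tU'_t=0$ for $t\in B$;*

*(b) $\mathcal B(U,f)$, if $\mathbb E_sU_s=0$ for $s\in A$;*

*(c) $\mathcal B(\omega,\omega f)-\mathcal B(\omega f,\omega)$.*

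**Proof:** We use a standard step from the theory of self-normalized sums (de la Peña, Lai and Shao, 2009). Suppose that, under some probability measure,
$$\mathbb E\exp(\lambda X-K\lambda^2\mathcal N)\le1\quad\text{for all real }\lambda.\tag{B.3}$$
The normalizer is an integer in $[0,n^3]$, and our sums vanish when it is zero. A Chernoff bound for each of its values shows that $|X|>y\sqrt{\mathcal N}$ has probability at most $2n^3e^{-y^2/(4K)}$ under that measure.

(a) The sum is a martingale in $t\in B$. Its increment is bounded by $a_C$ when $x_t\in C$. The squares of these bounds sum to $\sum_Ca_C^2b_C\le\mathcal N$. Hoeffding's lemma gives (B.3).

(b) Along a path in $Q_0$, replacing $\rho_j$ by $\tilde\rho_j$ changes each log transition density by $O(n^{-3}\log n)$. The transition densities are bounded, and the density of $\nu$ is at least $n^{-K}$ on $Q_0$. So, on such paths, the conditional density of $(x_{\tau+1},\dots,x_n)$ given $\mathcal F_\tau$ is at most $n^K$ times the density of a stationary reference chain.

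Both $\mathcal B(U,f)$ and $\mathcal N$ depend only on $\mathcal F_\tau$ and this path. At the cost of a factor $n^K$, we may therefore take the path to be independent of $\mathcal F_\tau$. Conditionally on the path, the sum is a martingale in $s\in A$ with increments bounded by $b_C$. Again (B.3) follows.

(c) The difference does not change if a function that is constant on cells is subtracted from $f$. So we may assume that $\Pi(\omega f)=0$ and $|f|\le2$. By the density comparison in (b), applied to both segments, we may take $(x_1,\dots,x_\tau)$ and $(x_{\tau+1},\dots,x_n)$ to be independent stationary reference chains.

Condition on the second segment. Then $\lambda\mathcal B(\omega f,\omega)=\sum_{s\in A}F(x_s)$, where $\Pi F=0$ and $|F|\le2|\lambda|b_C$ on $C$. Lemma 1 gives (B.3). For $\mathcal B(\omega,\omega f)$, condition on the first segment instead. ∎

## C Accuracy of the Readings

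**Lemma 2.** *For each $0<y\le1/K$ there are six sets $E\subset\mathbb R^2$, depending only on $y$, $L$ and $\alpha$, with the following property. Suppose that $\|(Y_i,Z_i)-(q,c)-(\epsilon_i,\delta_i)\|\le y$ for $i=1,\dots,I$. Let $\hat P$ be the empirical law of the $(\epsilon_i,\delta_i)$. Let $\bar P$ be an average of error laws that satisfy (1) and Assumption 3. If $|\hat P(E)-\bar P(E)|\le y$ for all six sets, then the empirical pair is within $Ky$ of $(q,c)$.*

**Proof:** The first two sets are $\{\epsilon\le\pm2Ly\}$. Their $\bar P$-probabilities are at least $\alpha+2y$ and at most $\alpha-2y$, respectively. Hence $|\hat q-q|\le(2L+1)y$.

The indicators of $Y_i\ge\hat q$ and $\epsilon_i>0$ can then differ only on the third set, $\{|\epsilon|\le(2L+2)y\}$. Its empirical probability is at most $K_2y$, where $K_2=4L(L+1)+1$.

The remaining sets are $\{\epsilon>0\}$ and $\{\epsilon>0,\delta\le\pm v\}$, where $v=(K_2+3)Ly/(1-\alpha)$. The average of
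$$1\{Y_i\ge\hat q\}\big(1\{\delta_i\le\pm v\}-\beta\big)$$
is within $(K_2+2)y$ of $\bar P\{\epsilon>0,\delta\le\pm v\}-\beta(1-\alpha)$. The latter has sign $\pm$ and absolute value at least $(K_2+3)y$. So the empirical $\beta$-quantile of the selected $\delta_i$ lies in $[-v,v]$. ∎

For both pooled tests, $\mathbb E_tw_t=\bar w(x_t)$ for a function $\bar w$ that does not depend on $t$.

**Lemma 3.** *Suppose that Assumptions 1–3 hold, together with Assumption 4 in the case of the raw test. Suppose also that $f_{t+1}=\dots=f_{t+m}$. There is an $\mathcal F_{t+m}$-measurable $\zeta_t$ with $\|\zeta_t\|\le K(\log n)^2$ such that*
$$V_t=f_{t+1}(x_t)+e(x_t)+\zeta_t\ \text{ on }G\cap\{w_t=1\},\qquad\|\mathbb E_t[w_t\zeta_t]\|\le\varpi_n'\bar w(x_t)\ \text{ on }\{x_t\in Q_0\}.$$
*For the raw test, $\|e\|\le K$ and $\varpi'_n=n^{-2}$. For the return test, $e$ is replaced by zero and $\varpi'_n=K(\log n)^{-1/5}$. Moreover, $\bar w(x)\ge n^{-o(1)}$ uniformly on*
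$$Q_1=\{x:|x_j-\mu_j|\le\sqrt{H_j}\log\log n\text{ for all }j\}.$$

**Proof:** For the raw test, take $\zeta_t=\{(\epsilon_{t+1},\delta_{t+1})'-e(x_t)\}1\{|\epsilon_{t+1}|+|\delta_{t+1}|\le(\log n)^2\}$. The claims follow from the exponential moment bound.

For the return test, put $t_i=t+iM$ and $\upsilon_i=\xi_{t_{i+1}}-R^M\xi_{t_i}$. The $\upsilon_i$ are independent $N(0,\Sigma_M)$ vectors. If $x_{t_i}$ and $x_{t_{i+1}}$ are within $1/\log n$ of $x_t$, then (A.1) gives
$$\|\Sigma_M^{-1/2}\upsilon_i\|\le K\Big(1+\max_j|\xi_{jt}|/\sqrt{H_j}\Big).\tag{C.1}$$
For $x_t\in Q_1$, each successive return therefore has conditional probability at least $\exp\{-K(\log\log n)^2\}$. Raising this to the power $p$ proves the bound on $\bar w$.

Now let $x_t\in Q_0$ and $w_t=1$. Put $\mathcal G_i=\mathcal F_{t_i}\vee\sigma(x_{t_1},\dots,x_{t_p})$. Given $\mathcal G_i$, the innovation $u_{t_i+1}$ is normal, with mean $\Sigma R^{M-1}\Sigma_M^{-1}\upsilon_i$ and covariance $\Sigma-\Sigma R^{M-1}\Sigma_M^{-1}R^{M-1}\Sigma$. Since $\Sigma_M\ge L^{-1}MR^{2(M-1)}$, we have $\|\Sigma_M^{-1/2}R^{M-1}\|\le\sqrt{L/M}$. By (C.1), this normal law is within $K\sqrt{\log n/M}\le K/\log n$ of $N(0,\Sigma)$ in total variation.

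Given $\mathcal F_{t_i}$ and $u_{t_i+1}$, the errors at date $t_i+1$ are independent of all later predictors. Hence their laws given $\mathcal G_i$ and given $\mathcal F_{t_i}$ also differ by at most $K/\log n$ in total variation.

Take $y=(\log n)^{-1/5}$. Apply the Azuma–Hoeffding inequality along $(\mathcal G_i)$ to the indicators of the six sets of Lemma 2. Together with Assumption 2, this gives
$$\mathbb P_t\big\{\|V_t-f_{t+1}(x_t)\|>Ky\ \big|\ w_t=1\big\}\le12e^{-py^2/8},\qquad py^2\ge(\log n)^{1/10}.$$
Let $\zeta_t$ equal $V_t-f_{t+1}(x_t)$ if this has norm at most $2(\log n)^2$, and zero otherwise. The truncation is inactive on $G\cap\{w_t=1\}$. The last display gives the bound on $\mathbb E_t[w_t\zeta_t]$. ∎

## D Proof of Theorem 1

The bounds below hold for all split dates under $\mathcal H_0$. They also hold for the true break date under $\mathcal H_1$, which we use in Appendix E.

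**The local test.** Fix $\tau$, $r$, a cell $C$ that meets $Q_0$, and an integer $I\ge(\log n)^4$. Put $y=Kr+I^{-1/2}\log n$. The selection $1\{x_{t-1}\in C\}$ is predictable. By Hoeffding's supermartingale, the probability that $a_C=I$ and that one of the six conditions of Lemma 2 fails is at most $12e^{-2Iy^2}$. The same holds for $b_C$.

There are only polynomially many choices of $(\tau,r,C,I)$. So, with high probability, every empirical pair used by the test is close to the value of $f_t$ in its regime, at every point of its cell. The distance is at most $K/\log n$ times the threshold (2). Under $\mathcal H_0$, the test then does not reject.

**The pooled tests.** On $G$ we may replace $Q$ by $Q\cap Q_0$. This leaves polynomially many triples $(\tau,m,Q)$. Put $\omega=\bar w1_Q$, so that $\mathbb E_tJ_t=\omega(x_t)$. On a cell with center $z$, put $f^\circ(x)=f_1(x)+e(x)-f_1(z)$. Then $\|f^\circ\|\le K\sqrt m$. By Lemma 3, on $G$,
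$$T=\mathcal B(J,Jd)+\big[\mathcal B(J,Jf^\circ)-\mathcal B(Jf^\circ,J)\big]+\big[\mathcal B(J,J\zeta)-\mathcal B(J\zeta,J)\big].$$
We apply Proposition 1 to each component.

In the first bracket, replace $J$ by $\omega$ in the second argument, using (a), and then in the first argument, using (b). What remains is covered by (c). So this bracket is $\sqrt m$ times a controlled variable.

In the second bracket, write $\bar\zeta_t=\mathbb E_t[J_t\zeta_t]$. By (a) and (b), the two terms equal $\mathcal B(J,\bar\zeta)$ and $\mathcal B(\bar\zeta,\omega)$, up to $(\log n)^2$ times controlled variables. Their norms are at most $\varpi'_n\mathcal B(J,\omega)$ and $\varpi'_n\mathcal B(\omega,\omega)$. Both $\mathcal B(J,\omega)$ and $\mathcal B(\omega,\omega)$ differ from $W=\mathcal B(J,J)$ by controlled variables.

Take $y=\log n$ and a union bound. With high probability, for all triples,
$$\|T-\mathcal B(J,Jd)\|\le2\varpi'_nW+K(\log n)^3\sqrt{m\mathcal N},\qquad|W-\mathcal B(\omega,\omega)|\le K\sqrt{\mathcal N}\log n.\tag{D.1}$$
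Under $\mathcal H_0$ we have $d=0$. For the return test, $2\varpi_n'\le\varpi_n$. For the raw test, $\varpi'_nW\le\sqrt{\mathcal N}$. In both cases (3) fails. ∎

## E Proofs of the Detection Claims

Let $\tau$ be the true break date. In this section, $d$ denotes the component of the change that has the larger size. We first show that there are many matches in a region where $d$ is not small. The proof is the second moment method for path intersections (see Lawler, 1991), applied on several time scales.

**Proposition 2.** *Suppose that Assumption 1 and (P) hold. Let $m\le n^{2/3}$ and $0<r\le\sqrt m$. Suppose that $\mathcal E=S^2\pi_m(r/\sqrt m)^k\ge n^c$ for a fixed $c>0$. Then, for every $\eta>0$, there is with high probability a rectangle $Q\subset Q_1$ such that:*

*(a) on $Q$, the function $d$ has constant sign and $|d|\ge|d|_n/\log\log n$;*

*(b) for at least $n^{-\eta}\mathcal E$ pairs $(s,t)\in A\times B$, the points $x_s$ and $x_t$ lie in $Q$ and in a common cell of side $r$.*

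**Proof:** We may take $\eta<c$. Put $\varrho=r/\{\sqrt m(\log n)^2\}$ and
$$E_{st}=\big\{|x_{jt}-x_{js}|\le\varrho\sqrt{m\wedge H_j}\text{ for all }j\big\}.$$
Choose an integer $I$ and exponents $\theta_1<\dots<\theta_I<1$ that exceed $2/3$, $1-\eta/3$ and every $\kappa_j$ that is less than one. Let $\ell_i=n^{\theta_i}$. Let $X_i$ count the pairs in $A\times B$ for which $\tau-s$ and $t-\tau$ lie in $[\ell_i,2\ell_i]$ and $E_{st}$ occurs. The constants $K$ below do not depend on $I$.

*First moment.* Write $\ell=\ell_i$. By (A.1), $x_t-x_s$ is centered normal with covariance $\asymp\operatorname{diag}(\ell\wedge H_j)$. Hence $\mathbb P(E_{st})\asymp\varrho^k\pi_m(\ell/m)$, and
$$\mathbb EX_i\asymp\varrho^k(\ell/m)^2\pi_m(\ell/m)\ge n^{-2\eta/3-o(1)}\mathcal E\ge n^{c/4}.$$

*Second moment on one scale.* Take two distinct pairs with $\max\{|s-s'|,|t-t'|\}=lm$. After relabeling, either $t'=t+lm$ or $s'=s-lm$. In the first case, condition on $\mathcal F_t$ and use (A.1). In the second, condition on $(x_v)_{v\ge s}$. The conditional precision matrix of $x_{s'}$ is then
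$$\Sigma_{s'}^{-1}+R^{lm}\Sigma_{lm}^{-1}R^{lm}\le K\operatorname{diag}\{1/(lm\wedge H_j)\},$$
because $s'\ge lm$. In both cases, $\mathbb P(E_{st}\cap E_{s't'})\le K\varrho^k\pi_m(l)\mathbb P(E_{st})$. Thus
$$\mathbb EX_i^2\le K\,\mathbb EX_i\Big\{1+\varrho^k\sum_{l\le\ell/m}l\pi_m(l)\Big\}.$$
Define $a$ by $(\ell/m)^a=(\ell/m)^2\pi_m(\ell/m)$, so that $c/4\le a\le2$. By (A.3), the last sum is at most $\sum_{l\le\ell/m}l^{a-1}\le K(\ell/m)^a$. Hence $\mathbb EX_i^2\le K(\mathbb EX_i)^2$.

*Different scales.* Let $(s,t)$ belong to the scale $\ell$, and $(s',t')$ to a larger scale $\ell'$. Standardize the $j$-th coordinates of $x_t-x_s$ and $x_{t'}-x_{s'}$ by $\sqrt{\ell\wedge H_j}$ and $\sqrt{\ell'\wedge H_j}$. Each is a linear combination of the $u_{jv}$ whose squared coefficients have a bounded sum.

Consider the window $[\tau-3\ell,\tau+2\ell]$. For the first difference, the squared coefficients outside the window sum to $o(1)$. Indeed, this sum is at most $K\ell/H_j$ if $\kappa_j=1$, and exponentially small if $\kappa_j<1$. For the second difference, the squared coefficients inside the window sum to $o(1)$. This sum is at most $K\ell/\ell'$ if $\kappa_j=1$, and exponentially small otherwise.

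So the cross-covariances of the two standardized normal vectors tend to zero. Their covariance matrices are $\asymp I_k$, and the events are boxes that shrink to the origin. Hence $\mathbb P(E_{st}\cap E_{s't'})=(1+o(1))\mathbb P(E_{st})\mathbb P(E_{s't'})$, uniformly. Chebyshev's inequality now gives
$$\mathbb P\Big\{\sum_iX_i/\mathbb EX_i<I/2\Big\}\le K/I+o(1).\tag{E.1}$$

*Location.* Partition $\mathbb R^k$ into congruent rectangles with sides $\asymp\sqrt{H_j}/\log n$. Call $x$ *bad* if its rectangle violates (a) or is not contained in $Q_1$. Also call it bad if, in some coordinate $j$, it is within $\varrho\sqrt{m\wedge H_j}$ of a face of its rectangle or of its cell.

We have $\mathbb P\{x_s\text{ is bad}\}\to0$ uniformly, for three reasons. First, $x_s$ is normal with mean $\mu$ and covariance $\asymp\operatorname{diag}(H_j)$. Second, $d(x_s)$ is normal with second moment $\asymp|d|_n^2$, while $d$ varies by at most $K|d|_n/\log n$ on a rectangle. Third, $\varrho\sqrt{m\wedge H_j}\le(r\wedge\sqrt{H_j})/(\log n)^2$.

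Conditioning on $\mathcal F_s$ shows that pairs with bad $x_s$ contribute $o(\mathbb EX_i)$ to $\mathbb EX_i$. By (E.1), with probability at least $1-K/I-o(1)$, some scale has at least $\mathbb EX_i/4$ other pairs. Each of them lies in one cell and in one rectangle that satisfies (a) and is contained in $Q_1$. There are $n^{o(1)}$ such rectangles, so one of them satisfies (b). Finally, let $I\to\infty$. ∎

**Proof of Theorem 2, part 1:** It suffices to consider small $\eta$. Take $m=1$ and a dyadic $r\asymp n^{-(2-\bar\kappa)/(2k+4)}$. Then $\mathcal E=n^2\pi_1r^k=n^{1+o(1)}r^{-2}$. By Proposition 2, the cells meeting $Q$ satisfy $\sum_Ca_Cb_C\ge n^{1-\eta}r^{-2}$ with high probability.

Since $\sum_C(a_C+b_C)\le n$, one of these cells has $a_C\wedge b_C\ge n^{-\eta}r^{-2}$. Its threshold (2) is at most $2rn^{\eta/2}(\log n)^2$. It contains a point at which $|d|\ge rn^\eta/(K\log\log n)$. By Appendix D, the test rejects. ∎

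**Proof of the claims for the raw and return tests:** Let $\Lambda<4$. Then $\gamma>0$, and the maximizer $\theta$ in (4) is less than $1/2$. Take $m=\max\{\lceil n^\theta\rceil,pM\}$ and $r=\sqrt m$. Then $N(m)=n^{\gamma+o(1)}$ and $\mathcal E=S^2\pi_m\ge N(m)$.

The normalizer counts triples of dates in a common cell, with at least one date in $A$ and one in $B$. Order such a triple. One of its two gaps straddles $\tau$, and a gap of length $lm$ can do so in at most $l$ ways. By (A.2) and (A.4),
$$\mathbb E\mathcal N\le K\sum_{l\le S}l\pi_m(l)\Big\{1+\sum_{l\le S}\pi_m(l)\Big\}\le K(\log n)^2\mathcal E(1+S\pi_m).$$
Since $m(1+S\pi_m)/\mathcal E\le2/N(m)$, we get $\sqrt{m\mathcal N}\le n^{-\gamma/2+o(1)}\mathcal E$ with high probability.

Apply Proposition 2 with an exponent $\eta'<\gamma/2$. For the resulting rectangle, Lemma 3 gives $\mathcal B(\omega,\omega)\ge n^{-\eta'-o(1)}\mathcal E$. By (D.1), the same bound holds for $W$. Also, $|\mathcal B(J,Jd)|\ge W|d|_n/\log\log n$. By (D.1) again, (3) holds as soon as
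$$|d|_n/\log\log n>\varpi_n+2\varpi'_n+n^{-\gamma/2+\eta'+o(1)}.$$
For the return test, this is true for breaks of size at least $(\log n)^{-1/7}$. For the raw test, it is true for breaks of size at least $n^{-\gamma/2+\eta}$, if we also take $\eta'<\eta$. ∎

## F Breaks That Are Absorbed by the Regression Function

We prove parts 2 and 3 of Theorem 3. The latter implies part 3 of Theorem 2. As usual in minimax testing (Ingster and Suslina, 2003), it suffices to find a mixture of null models and a mixture of alternatives whose total variation distance tends to zero.

**The mixtures.** Let all $\epsilon_t$ and $\delta_t$ be independent normal variables with unit variance, independent of the predictors and centered as (1) requires. Put
$$Y_t=\epsilon_t,\qquad Z_t=h(x_{t-1})+\Delta1\{t>\tau\}+\delta_t,$$
where the term with $\Delta$ is absent under the null.

Let $\varphi$ be a tensor product cardinal B-spline of any fixed order of at least two. It is nonnegative and compactly supported, and $\sum_{z\in\mathbb Z^k}\varphi(\cdot-z)=1$. It also satisfies $\varphi(x/2)=\sum_z\mathsf a_z\varphi(x-z)$, with finitely many nonzero weights $\mathsf a_z\ge0$ and $\sum_z\mathsf a_{v-2z}=1$ for every $v\in\mathbb Z^k$. For an integer $I\ge1$ and $I^*=\lceil\log_4n\rceil$, let
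$$h(x)=\varepsilon_0\sum_{i=I}^{I^*}\frac{2^i}{i^2}\sum_{z\in\mathbb Z^k}\vartheta_{iz}\,\varphi(2^{-i}x-z).$$
The $\vartheta_{iz}$ are i.i.d. with density $\cos^2(\pi v/2)$ on $[-1,1]$, and independent of everything else. Every derivative of positive order that the spline permits is bounded by $K\varepsilon_0$. So Assumption 2 holds for a small fixed $\varepsilon_0$.

The square root of the density of $\vartheta_{iz}$ is Lipschitz and compactly supported. Squared Hellinger distances are subadditive over independent coordinates. Hence shifting $\vartheta$ by a vector $v$ changes its law by at most $K\|v\|$ in total variation.

**Writing the break as a function of the predictors.** Condition on $\tau$ and the predictor path. Give the sample point $x_{t-1}$ the label $1\{t>\tau\}$. Let $\sigma(x)$ be the label of the sample point nearest to $x$, with ties resolved by the earliest date. Put $F_i(x)=\sum_z\sigma(2^iz)\varphi(2^{-i}x-z)$, and write
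$$F_I=F_{I^*}+\sum_{i=I}^{I^*-1}(F_i-F_{i+1}).$$
Expand $F_i-F_{i+1}$ in the functions $\varphi(2^{-i}\cdot-z)$. The coefficient at $z$ is $\sigma(2^iz)$ minus a convex combination of values of $\sigma$ within $K2^i$ of the node $2^iz$. So it lies in $[-1,1]$.

Discard the terms that vanish at all sample points, and let $D_i$ count the remaining terms of level $i$. For $i<I^*$, the node of a remaining term is within $K2^i$ of a sample point, and $\sigma$ takes both values within $K2^i$ of the node. Therefore the node is within $K2^i$ of sample points of both labels.

At the sample points, adding $\Delta F_I$ to $h$ is thus the same as shifting $\vartheta$ by $\Delta v$, where
$$\|v\|^2\le K\sum_{i=I}^{I^*}i^44^{-i}D_i.\tag{F.1}$$
The remainder $r_t=1\{t>\tau\}-F_I(x_{t-1})$ lies in $[-1,1]$. It vanishes unless a sample point of the other label is within $K2^I$ of $x_{t-1}$. We conclude that the conditional law of $(Z_t)$ under the alternative is within $K\Delta\|v\|$ of the law of
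$$\big(h(x_{t-1})+\Delta r_t+\delta_t\big)_{t\le n}.\tag{F.2}$$

**Counting nodes.** Let $m=4^i<n$. Cut the dates $0,\dots,\tau-1$ and $\tau,\dots,n-1$ into blocks of length $m$, starting from the break. The outermost blocks may be shorter. Within a block,
$$\xi_{t+l}-\xi_t=(R^l-I_k)\xi_t+\sum_{a=1}^lR^{l-a}u_{t+a}.$$
Apply (A.1) to the first term, and summation by parts and Lévy's inequality to the second. This shows that the diameter of the path in a block, divided by $\sqrt m$, exceeds $y$ with probability at most $Ke^{-y^2/K}$. Hence $\mathbb ED_i\le KS$. The same argument, with a single block, gives $\mathbb ED_{I^*}\le K$.

Next take the $a$-th block before the break and the $b$-th block after it, and put $l=a+b-1\le2S$. At most $l$ pairs of blocks have a given $l$. Their closest dates $s<t$ satisfy $t-s=(l-1)m+1$. Let $\zeta$ be one plus the sum of the two scaled diameters. The number of nodes near both blocks is at most
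$$K\zeta^k\,1\{\|x_t-x_s\|\le K\zeta\sqrt m\}.$$
Split according to whether $\zeta\le\log(3l)$. By (A.2) and $\pi_m(l)\ge l^{-k/2}$, the expectation is at most $K\pi_m(l)\log^{2k}(3l)$. With (A.4), we obtain
$$\mathbb ED_i\le K\min\Big\{S,\sum_{l\le2S}l\pi_m(l)\log^{2k}(3l)\Big\}\le K(\log n)^{2k+1}\{1+mN(m)\}.\tag{F.3}$$

**Proof of Theorem 3, part 2:** Here $\gamma\ge0$. Take $I=1$ and $\tau=\lfloor n/2\rfloor$. By (F.1), (F.3) and (A.5), $\mathbb E\|v\|^2\le n^{\gamma+o(1)}$. By (A.2) and (A.4),
$$\mathbb E\|r\|^2\le\min\Big\{n,\,K\sum_{l\le n}l\pi_1(l)\Big\}\le K\{1+N(1)\}\log n\le n^{\gamma+o(1)}.$$
The law (F.2) is within $\Delta\|r\|$ of the null mixture, because the errors are Gaussian. The total variation distance is therefore at most $\Delta n^{\gamma/2+o(1)}$. This tends to zero for $\Delta=n^{-\gamma/2-\eta}$. ∎

**Proof of Theorem 3, part 3:** Here $-1\le\gamma<0$. By (F.3) and (A.5), the levels with $m>n^{|\gamma|/4}$ contribute $o(1)$ to $\mathbb E\|v\|^2$.

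For smaller $m$, we have $S/m\ge\sqrt n>N(m)$. Thus $S^2\pi_m=mN(m)\le S^{\gamma/2}$, and (A.3) gives
$$l^2\pi_m(l)\le Kl^{\gamma/2}\quad\text{for }l\le2S.\tag{F.4}$$
So $\mathbb ED_i\le K$ on these levels. Uniformly in $\tau$,
$$\mathbb E\|v\|^2\le K\sum_{i\ge I}i^44^{-i}+o(1).$$

Now draw $\tau$ uniformly from the integers in $[\iota n,(1-\iota)n]$, and write $r^\tau$ for the remainder. Put $l_n=\lceil\sqrt{\log n}\rceil$. By (A.2) and (F.4) with $m=1$, the probability that $r_t^\tau\ne0$ for some $|t-\tau|>l_n$ is at most $K_I\sum_{l\ge l_n}l^{\gamma/2-1}\to0$. So we may set these entries to zero, at a cost of $o(1)$.

Given the path, the $\chi^2$-divergence of the mixture over $\tau$ of $\delta+\Delta r^\tau$ from $\delta$ is
$$\mathbb E_{\tau,\tau'}\exp\{\Delta^2\langle r^\tau,r^{\tau'}\rangle\}-1\le K\frac{l_n}n\,e^{\Delta^2(2l_n+1)}\to0,$$
where $\tau'$ is an independent copy of $\tau$. Adding the independent vector $(h(x_{t-1}))_t$ cannot increase the distance.

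The two mixtures are therefore within $K\Delta(\sum_{i\ge I}i^44^{-i})^{1/2}+o(1)$ in total variation. Let $n\to\infty$ and then $I\to\infty$. ∎

## G Breaks That Are Absorbed by the Error Distribution

We prove the negative claim in part 2 of Theorem 2. The obstacle resembles the failure of quantile restrictions to identify effects in short panels (Rosen, 2012). The oscillating perturbation is of the kind used in deconvolution lower bounds (Fan, 1991).

**The mixtures.** Let $\bar\kappa\ge2$, $\Delta=n^{-\eta}$, $\varepsilon=\Delta^{1/9}$ and $\tau=\lfloor n/2\rfloor$. Let $Y_t=\epsilon_t$ be as in Appendix F, independent of everything else. With the same spline $\varphi$, put
$$h(x)=\varepsilon^3\sum_z\vartheta_z\varphi(x-z),$$
where the $\vartheta_z$ are i.i.d. with an infinitely differentiable density supported in $[-1,1]$.

Fix a distribution function $F_0$ with $F_0(0)=\beta$, whose density is smooth, compactly supported and equal to one near zero. Fix a smooth $\chi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Given $h$ and the predictor path, let the $Z_t$ be independent, with distribution functions
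$$F_0(y)+\chi(y/\varepsilon)\Big[-h_t+1\{t>\tau\}\,\Delta\sin\{\varepsilon^{-4}(y-h_t)+\psi\}\Big],\qquad h_t=h(x_{t-1}).\tag{G.1}$$
The first two derivatives of the perturbation are $O(\varepsilon)$. So (G.1) is a distribution function, and Assumptions 2 and 3 hold.

For $|y|\le\varepsilon/2$, expression (G.1) equals
$$\beta+y-h_t+1\{t>\tau\}\Delta\sin\{\varepsilon^{-4}(y-h_t)+\psi\}.$$
If $\psi=0$, the CoVaR is $h_t$ at all dates, and $\mathcal H_0$ holds. If $\psi=-\pi/2-\varepsilon^{-4}\Delta$, the CoVaR is $h_t+\Delta1\{t>\tau\}$, a break of size $\Delta$. We show that, after averaging over $\vartheta$, the law of the data hardly depends on $\psi$.

**Reduction to small clusters.** Call $t$ *active* if $|Z_t|\le\varepsilon$. Dates are active independently with probability $2\varepsilon$, whatever the path, $\vartheta$ and $\psi$. The law of an inactive observation depends on neither $\vartheta$ nor $\psi$.

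Link two active dates $s$ and $t$ if $\|x_{s-1}-x_{t-1}\|$ is at most the diameter of the support of $\varphi$. Fix an integer $I>9/\eta$. A connected cluster with more than $I$ dates contains $I+1$ dates whose predictors are within $KI$ of each other. By (A.2), the probability that such dates exist is at most
$$n\Big\{K_I\,\varepsilon\sum_{l\le n}\pi_1(l)\Big\}^I.$$
Since $\bar\kappa\ge2$, we have $n\pi_1\le n^{o(1)}$, so the sum is $n^{o(1)}$ by (A.4). The probability therefore tends to zero.

Condition on the path and the set of active dates, and suppose that all clusters have at most $I$ dates. Different clusters involve disjoint sets of coefficients $\vartheta_z$. Their observations are therefore independent.

**One cluster.** Put $\Theta_t=\sum_z\vartheta_z\varphi(x_{t-1}-z)$. Given $\vartheta$, an active observation has density
$$\frac1{2\varepsilon}\Big[1+a(y)\Theta_t+1\{t>\tau\}\operatorname{Re}\big\{b(y)e^{\mathrm i(\psi-\Theta_t/\varepsilon)}\big\}\Big]\quad\text{on }[-\varepsilon,\varepsilon].$$
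The functions $a$ and $b$ are bounded by one and depend on neither $\vartheta$ nor $\psi$.

Expand the product of the brackets over a cluster. There are at most $K_I$ terms. Each is the product of a bounded function of the observations, a polynomial in $\vartheta$ of degree at most $I$ with bounded coefficients, and
$$\exp\Big\{\mathrm i\sum_t\sigma_t(\psi-\Theta_t/\varepsilon)\Big\},\qquad\sigma_t\in\{-1,0,1\}.$$
If $\sum_t\sigma_t=0$, the term does not depend on $\psi$.

Otherwise, consider the numbers $\sum_t\sigma_t\varphi(x_{t-1}-z)$. Their sum over $z$ is a nonzero integer, and at most $KI$ of them are nonzero. So one has absolute value at least $1/(KI)$. Integrate by parts $I$ times in the corresponding $\vartheta_z$. This shows that the expectation of the term over $\vartheta$ is at most $K_I\varepsilon^I$ in absolute value.

The laws of a cluster under the two values of $\psi$ thus differ by at most $K_I\varepsilon^I$ in total variation. There are at most $n$ clusters, and $n\varepsilon^I\to0$. ∎
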